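# From Adaptive Bias to Unbiased Spectra: Generator Learning Without Equilibrium

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how to learn the spectrum of a Langevin generator from a simulation whose bias changes over time. Existing guarantees require a frozen bias and samples from its equilibrium. We remove both requirements: the data are one trajectory, and the biasing force may depend on its whole past in any way. On a periodic domain, we construct an estimator that recovers the entire spectrum as soon as the trajectory spends infinite time in every open set, and we prove that this condition is necessary for any estimator. Our finite-sample bounds control relative errors, with constants polynomial in the inverse temperature. The leading term of the eigenvalue error is exactly Gaussian, with a law that does not depend on the bias. For $C^s$ potentials with $s>d/2$ and any bounded biasing force, a run of length $T$ gives simple eigenvalues at rate $T^{-1/2}$ and, for $d\ge2$, eigenfunctions at rate $T^{-s/(2s+d-2)}\log T$. Apart from the logarithm, no estimator or biasing protocol improves these rates.

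## 1 Introduction

The slow behavior of a molecular system is encoded in the leading eigenpairs of its infinitesimal generator. Energy barriers make these hard to learn by direct simulation, so an extra force is applied to drive the system across them. In widely used schemes, such as metadynamics [4], OPES [5] and the adaptive biasing force method [6], this force is built from the trajectory and keeps changing during the run.

Devergne, Kostic, Parrinello and Pontil [1], building on [2], showed how to learn the unbiased generator from biased data. Their Theorem 1 proves consistency of a reweighted regression when the bias potential $V$ is static and the samples follow the biased Boltzmann distribution. They name the restriction to static biases as a main limitation. The closest later result is that of Kostic et al. [3], who obtain finite-sample bounds, again for a static bias. Their relative eigenvalue bound contains the factor $e^{2\beta\|V\|_\infty}$, where $\beta$ is the inverse temperature. Metadynamics data are used for generator learning in [8], but the usual reweighting of an evolving bias assumes that the system stays near its instantaneous equilibrium [7].

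Sharp statistical results are known for unbiased data. They concern the spectra of weighted Laplacians under independent sampling [9], and the drift of an ergodic diffusion and its functionals [10, 11, 12]. These analyses use independence or an invariant measure. With an adaptive bias we have neither, and the places visited depend on past noise. Such dependence can spoil the estimation of even a single linear functional [21].

**Contributions.** **1)** We give an estimator with finite-sample guarantees for all eigenpairs under an arbitrary non-anticipating bias (Theorem 1). **2)** We characterize the biasing protocols under which consistent learning is possible (Theorem 2). **3)** We show that any bounded force supplies the required data in linear time (Theorem 3). **4)** We prove matching lower bounds, including the variance constant when the occupation measure converges (Theorem 4). Unlike [1], we work in a periodic box, assume a $C^2$ or smoother potential, and use the path and the applied force rather than isolated snapshots.

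**Paper organization.** Section 2 sets up the problem, and Section 3 shows why reweighting fails. Section 4 presents the method and Section 5 its guarantees. The proofs are in the appendix.

## 2 Learning the generator from data

**Langevin dynamics.** Let $\mathcal X=\mathbb R^d/\mathbb Z^d$ and $d_*=\max(d-2,0)$. The inverse temperature $\beta\ge1$ is known. The potential $U\in C^s(\mathcal X)$ is unknown, where $s\ge2$ is an integer, and
$$|U|_s:=\max_{1\le|\alpha|\le s}\|\partial^\alpha U\|_\infty\le B .$$
Integrals over $\mathcal X$ are taken against Lebesgue measure, and $\pi\propto e^{-\beta U}$ is the Boltzmann density. The generator $\mathcal L=\beta^{-1}\Delta-\nabla U\cdot\nabla$ has $L^2_\pi$-orthonormal eigenfunctions $f_j$ and eigenvalues $\lambda_j=-\mu_j$, with $0=\mu_0<\mu_1\le\mu_2\le\cdots$. The $(\mu_j,f_j)$ are the eigenpairs of the first of the forms
$$\mathfrak a(g,g')=\beta^{-1}\int\nabla g\cdot\nabla g'\,\pi,\qquad \mathfrak b(g,g')=\int gg'\,\pi \tag{1}$$
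with respect to the second.

Restricting (1) to a finite-dimensional space $\mathcal H\subset H^1(\mathcal X)$ containing the constants gives the *Ritz pairs* of the dictionary $\mathcal H$. When its ridge parameter vanishes, the estimator of [1] computes these pairs with $\pi$ replaced by the empirical measure weighted by $e^{\beta V}$.

**Measuring the error.** Slow eigenvalues can be exponentially small in $\beta$, so we use the relative error $\log(\hat\lambda_j/\lambda_j)$. For $j\ge1$, define
$$\gamma_j=\min_{k:\,\mu_k\ne\mu_j}\frac{|\mu_k-\mu_j|}{\mu_k+\mu_j},\qquad \|g\|_j^2=\mathfrak b(g,g)+\frac{\mathfrak a(g,g)}{\mu_j},\qquad \operatorname{err}_j(g)=\inf_{t,f}\|tg-f\|_j .$$
The infimum is over $t\in\mathbb R$ and normalized eigenfunctions $f$ for $\lambda_j$. This error dominates the sine of the $L^2_\pi$ angle used in [1].

For a simple eigenvalue $\lambda_i$, a positive density $\nu$ and a mean-zero function $\varsigma$, we also set
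$$\sigma_i=\Big(\frac{|\nabla f_i|^2}{\beta\mu_i}-f_i^2\Big)\pi,\qquad \|\varsigma\|_\nu=\sup\Big\{\int g\varsigma:\ \int|\nabla g|^2\nu\le1\Big\}.$$
The function $\sigma_i$ has mean zero, and $-\beta\sigma_i$ is the derivative of $\log\mu_i$ with respect to $U$ (Lemma 1).

## 3 Learning from time-dependent biased simulations

We observe a path $X$, lifted to $\mathbb R^d$, together with the applied force $u$, where
$$dX_t=\big(-\nabla U(X_t)+u_t\big)dt+\sqrt{2/\beta}\,dW_t . \tag{2}$$
A *bias* is any progressively measurable, locally integrable process $u$ for which (2) holds. It need not be a gradient, be Markovian, or converge, and $X_0$ is arbitrary. A time-dependent bias potential corresponds to $u_t=-\nabla V_t(X_t)$.

For impossibility results, the force must not reveal $U$ directly. A *protocol* specifies $X_0$ and $u$ by a non-anticipating rule, possibly randomized, which does not involve $U$ and for which (2) has a unique weak solution for every $U$. We denote its law by $\mathbb P_U$.

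The obvious extension of [1] gives the state $X_t$ the weight $e^{\beta V_t(X_t)}$. This fails even with a perfect dictionary.

**Proposition 1.** *There are a smooth $U$, a smooth deterministic time-periodic $V_t$, and a dictionary spanned by $f_0,f_1,f_2$, for which the estimate of $\lambda_1$ obtained from time averages with weights $e^{\beta V_t(X_t)}$ almost surely stays away from $\lambda_1$ as $T\to\infty$.*

We therefore remove the bias from the increments of the path. The observable process $Y_t=X_t-X_0-\int_0^tu_r\,dr$ satisfies
$$dY_t=-\nabla U(X_t)\,dt+\sqrt{2/\beta}\,dW_t . \tag{3}$$
The bias now affects only the locations at which the force is measured.

## 4 Force regression with occupation quotas

To neutralize the adaptive choice of locations, we use a predetermined amount of time in each small region. Stopping at a fixed information level is a classical way to obtain Gaussian estimators [13], and it was applied to scalar ergodic diffusions in [14]. The independence of different regions is a form of Knight's theorem [20]. To exploit smoothness, we correct the estimate over several rounds with predictable weights, in the spirit of the decorrelation method of [15].

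**Parameters.** Fix a budget $\tau\ge3$, a tolerance $\varepsilon\in(0,1/2]$, and a mesh $h$ such that $1/h$ is an integer and $h^{s-1}\le\tau^{-1/2}$. Put $\omega=(1+\varepsilon)/(1-\varepsilon)$. Partition $\mathcal X$ into cubic cells $Q$ of side $h$. Choose a *design* $\nu$, that is, a probability density which is constant on cells and satisfies $\kappa^{-1}\le\nu\le\kappa$. We write $\nu(Q)=\int_Q\nu$.

On each cell, let $\phi\colon Q\to\mathbb R^p$ be a basis of the polynomials of degree at most $s-2$, orthonormal for the uniform distribution on $Q$ and rescaled from the unit cube. Split $Q$ into $K^d$ equal subcells, with $K=K(d,s,\varepsilon)$ so large that $\phi\phi^\top$ varies by at most $\varepsilon$ in operator norm on each of them.

**Rounds.** Each cell runs its own consecutive rounds $j=0,\dots,J-1$, where $J=\lceil s\log_2(1/h)\rceil$. In round $j$, each subcell has a time quota $\tau_j/K^d$, where $\tau_j=\varepsilon^j\tau\nu(Q)$. Let $E_j$ be the set of times in that round at which $X_t$ lies in a subcell whose quota is not yet filled. The round ends when all quotas are filled. Define
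$$M_j=\frac1{\tau_j}\int_{E_j}\phi\phi^\top(X_t)\,dt,\qquad R_0=I,\qquad R_{j+1}=R_j(I-M_j).$$
Set $a_t=\tau_j^{-1}R_j\phi(X_t)$ on $E_j$, and $a_t=0$ outside these sets. With $\Gamma_Q=\int a_ta_t^\top dt$, the force estimate on $Q$ is $G=\Theta_Q^\top\phi$, where
$$\Theta_Q=-\int a_t\,dY_t^\top+\sqrt{\frac2\beta}\Big(\frac{\omega}{\tau\nu(Q)}I-\Gamma_Q\Big)^{1/2}\Xi_Q' . \tag{4}$$
The $\Xi'_Q$ are $p\times d$ standard Gaussian matrices, independent of each other and of the simulation. They raise the noise to a fixed level. We prove below that the matrix under the square root is positive semidefinite.

Let $S\in[\tau,\infty]$ be the time at which all cells have finished. It is an observable stopping time. Below, $C$ denotes a constant depending only on $(d,s,B,\varepsilon)$, and $C_i$ may also depend on $i$.

**Proposition 2.** *For every bias there are matrices $\Xi_Q$, whose entries are jointly independent standard Gaussians, such that on $\{S<\infty\}$*
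$$G=\nabla U+b+\xi,\qquad \|b\|_\infty\le Ch^{s-1},\qquad \xi|_Q=\Big(\frac{2\omega}{\beta\tau\nu(Q)}\Big)^{1/2}\Xi_Q^\top\phi .$$

We then project $G$ onto gradients, as is done for mean forces in [16], and smooth the result. Let $N=\tau^{1/(2s+d_*)}$. Let $k_N$ be the kernel with Fourier coefficients $\chi(m/N)$, $m\in\mathbb Z^d$. Here $\chi\colon\mathbb R^d\to[0,1]$ is a fixed smooth even function, equal to one on $\{|x|\le1/2\}$ and zero on $\{|x|\ge1\}$.

> **Algorithm 1: From adaptive bias to unbiased spectra**
> 1. Follow the path until time $S$ and compute $G$ from (4).
> 2. Let $\tilde U$ minimize $\int|G-\nabla g|^2\nu$ over mean-zero $g\in H^1$, and set $\hat U=k_N*\tilde U$.
> 3. Return the eigenpairs $(\hat\mu_j,\hat f_j)$ of (1) with $e^{-\beta\hat U}$ in place of $\pi$, and set $\hat\lambda_j=-\hat\mu_j$.

Steps 2 and 3 are deterministic problems and can be solved to any precision without more data.

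## 5 Unbiased learning of the generator under arbitrary bias

**Finite-sample guarantees.** Our main result places no condition on the bias.

**Theorem 1.** *Let $\delta\in(0,1)$ and*
$$\rho=\sqrt\kappa\;\tau^{-s/(2s+d_*)}\log(\tau/\delta).$$
*For every bias, each of the following holds on $\{S<\infty\}$, outside an event of probability at most $\delta$.*

*(a) For all $j\ge1$,*
$$\big|\log(\hat\lambda_j/\lambda_j)\big|\le C\beta\rho,\qquad \operatorname{err}_j(\hat f_j)\le C\beta\rho/\gamma_j .$$
*The same bounds compare the estimated and true Ritz pairs, with their own gaps, simultaneously for all dictionaries $\mathcal H$.*

*(b) If $s>d/2$ and $\lambda_i$, $i\ge1$, is a given simple eigenvalue, then*
$$\big|\log(\hat\lambda_i/\lambda_i)-Z_i\big|\le C_i\beta^{2s+1}\big(\rho^2/\gamma_i+\sqrt\kappa\,h^{s-1}\big).$$
*Here $Z_i$ is a centered Gaussian variable whose law does not depend on the bias, and*
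$$\operatorname{Var}Z_i\le\frac{2\omega\beta\|\sigma_i\|_\nu^2}{\tau}\le\frac{C_i\kappa\beta^{d+1}}\tau .$$

Neither importance weights nor the relaxation time $1/\mu_1$ enter these bounds. The quality of the bias affects only the waiting time $S$. Since (a) is uniform in $\mathcal H$, it also covers neural dictionaries trained on the same trajectory.

From now on we take $1/h=\lceil\tau^{2/(4s-5)}\rceil$. If $s>d/2$, then $d_*\le2s-3$, so for bounded $\kappa$ and $\delta=1/\tau$,
$$h^{s-1}+\rho^2=o(\tau^{-1/2}),\qquad h^{-d_*}\le C\tau^{1-1/(4s-5)} . \tag{5}$$
The remainder in (b) is then negligible on the scale $\tau^{-1/2}$.

**When is learning possible?** The *anytime estimator* runs Algorithm 1 with $\nu\equiv1$ and $\varepsilon=1/2$ for all budgets $\tau=4,8,16,\dots$. At time $T$ it reports the output for the largest completed budget. Let $\mathcal R$ be the event that the path spends infinite total time in every nonempty open set.

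**Theorem 2.** *(a) For every bias, almost surely on $\mathcal R$, the anytime estimator satisfies*
$$\sup_{j\ge1}|\hat\lambda_j/\lambda_j-1|\to0\quad\text{and}\quad\operatorname{err}_j(\hat f_j)\to0\ \text{ for every }j\ge1 .$$
*(b) If a protocol has $\mathbb P_U(\mathcal R)<1$ for some $U\in C^s$, then no estimator of $\lambda_1$ is consistent in probability for all potentials in $C^s$.*

Thus one estimator works under every protocol for which any estimator works. This holds for $C^2$ potentials in all dimensions.

**Simulation time.** A bounded force cannot prevent the quotas from being filled, however it is chosen. We say that the *occupation converges to* $\nu_\infty$ if $t^{-1}\int_0^t\delta_{X_r}dr$ converges weakly in probability to a deterministic, continuous, positive density $\nu_\infty$.

**Theorem 3.** *Suppose that $|u_t-\nabla U(X_t)|\le F$ for all $t$.*

*(a) With probability at least $1-\delta$,*
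$$S\le Ce^{2\sqrt d\,\beta F}\Big(\kappa\tau+\beta h^{-d_*}\log^3\frac1{h\delta}\Big).$$

*(b) Suppose also that $s>d/2$, that the occupation converges to $\nu_\infty$, and that $A^{-1}\le\nu/\nu_\infty\le A$ for all large $\tau$. Then $S/\tau\le A/(1-\varepsilon)+o_{\mathbb P}(1)$ as $\tau\to\infty$.*

Part (a) includes unbiased metastable runs, which explains the exponential factor. That factor is bounded when the bias cancels the physical force up to $O(1/\beta)$.

**Corollary 1.** *Let $s>d/2$, let $|u_t|\le F$, and let $\lambda_i$, $i\ge1$, be simple. The anytime estimator satisfies*
$$|\hat\lambda_i/\lambda_i-1|=O_{\mathbb P}(T^{-1/2}),\qquad \operatorname{err}_i(\hat f_i)=O_{\mathbb P}\big(T^{-s/(2s+d_*)}\log T\big).$$
*This is uniform over all such biases and over potentials with $|U|_s\le B$ and $\gamma_i$ bounded below.*

**Optimality.** These rates cannot be improved, apart from the logarithm, even by designing the bias. In the next statement the suprema are over $\{U':|U'-U|_s\le r\}$, and errors refer to the eigenpairs of $U'$.

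**Theorem 4.** *Let $s>d/2$ and $r>0$, and let $\lambda_i$, $i\ge1$, be simple for $U$.*

*(a) There is $c>0$ such that, for all large $T$, every protocol and all estimators $\tilde\lambda,\tilde f$ based on $[0,T]$ satisfy*
$$\sup\mathbb P_{U'}\big(|\log(\tilde\lambda/\lambda_i)|\ge cT^{-1/2}\big)\ge\tfrac14$$
*and, if $d\ge2$,*
$$\sup\mathbb P_{U'}\big(\operatorname{err}_i(\tilde f)\ge cT^{-s/(2s+d-2)}\big)\ge\tfrac14 .$$

*(b) If the occupation of a protocol converges to $\nu_\infty$ under $\mathbb P_U$, then for all estimators and all $t>0$,*
$$\liminf_{T\to\infty}\ \sup\mathbb P_{U'}\big(\sqrt T\,|\log(\tilde\lambda/\lambda_i)|>t\big)\ge\mathbb P\big(|\mathcal N(0,2\beta\|\sigma_i\|^2_{\nu_\infty})|>t\big).$$

To compare constants, take the setting of Theorem 3(b) with $A>1$, and let $T=A^2\tau/(1-\varepsilon)$. Then $S\le T$ with probability tending to one, and Theorem 1 gives
$$T\operatorname{Var}Z_i\le\frac{A^3(1+\varepsilon)}{(1-\varepsilon)^2}\;2\beta\|\sigma_i\|_{\nu_\infty}^2 .$$
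The optimal variance is therefore reached within any prescribed factor above one, however slowly the occupation converges.

If $\nu_\infty$ is unknown, a smoothed histogram of an initial segment of length $\sqrt\tau$, with a small fixed bandwidth, gives a suitable design with probability tending to one. We then start the rounds after that segment. Theorem 1 applies conditionally on the segment, and the proof of Theorem 3 is unchanged.

## 6 Conclusions

The spectrum of a Langevin generator can be learned while the bias is still evolving. Exploration alone decides whether consistency is possible, and every bounded force yields the optimal rates, up to a logarithm for eigenfunctions.

Our results are theoretical. The method requires coverage of the whole periodic box, and its number of cells is exponential in $d$, so it does not replace the neural methods of [1, 3] for large molecules. Extending the guarantees to unbounded domains, and to trajectories that cover only the low-energy region, remains open.

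# Appendix

## A Background

**Lemma 1.** *Let $v$ be continuous, let $\eta=\beta\|v\|_\infty$, and let $(\mu_j',f_j')$ be the eigenpairs for $U+v$. For all $j\ge1$,*
$$|\log(\mu_j'/\mu_j)|\le2\eta,\qquad \operatorname{err}_j(f_j')\le C\eta/\gamma_j .$$
*If $\mu_j$ is simple, then*
$$\Big|\log(\mu'_j/\mu_j)+\beta\int v\sigma_j\Big|\le C\eta^2/\gamma_j .$$
*The constants are absolute, and the same statements hold for the Ritz pairs of any dictionary.*

*Proof.* Let $\mathfrak a',\mathfrak b'$ be the forms (1) with weight $\pi e^{-\beta v}$. Rayleigh quotients change by a factor in $[e^{-2\eta},e^{2\eta}]$, so the min–max principle gives the first claim.

Since $\operatorname{err}_j\le\sqrt2$ and $\|\sigma_j\|_1\le2$, the other claims are immediate unless $\eta\le c\gamma_j$ for a small absolute constant $c$. Assume this, and put $D=\mathfrak a/\mu_j-\mathfrak b$ and $D'=\mathfrak a'/\mu_j'-\mathfrak b'$. Then
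$$|(D-D')(g,g')|\le C\eta\|g\|_j\|g'\|_j .$$

Write $f_j'=tf+e$, where $f$ is a normalized eigenfunction for $\mu_j$ and $e=\sum_{\mu_k\neq\mu_j}e_kf_k$. Let $e^\sharp=\sum\operatorname{sign}(\mu_k-\mu_j)e_kf_k$, so that $\|e^\sharp\|_j=\|e\|_j$. Because $D(f,\cdot)=0$ and $D'(f_j',\cdot)=0$,
$$\gamma_j\|e\|_j^2\le D(e,e^\sharp)=(D-D')(f_j',e^\sharp)\le C\eta\big(\sqrt2|t|+\|e\|_j\big)\|e\|_j .$$
Hence $t\ne0$. After rescaling $f'_j$ so that $t=1$, we get $\|e\|_j\le C\eta/\gamma_j$, which is the second claim.

Finally, $0=D'(f+e,f)=D'(f,f)+(D'-D)(e,f)$, so $|D'(f,f)|\le C\eta^2/\gamma_j$. Expanding $e^{-\beta v}$ and $\mu_j/\mu'_j$ to first order gives
$$D'(f,f)=-\log(\mu_j'/\mu_j)-\beta\int v\sigma_j+O(\eta^2).$$
The argument is the same on a dictionary. ∎

The next lemma shows that the division by $\mu_i$ in $\sigma_i$ produces no exponential factor. It uses the intertwining of Witten Laplacians [17].

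**Lemma 2.** *Let $s>d/2$ and $\Phi=\sqrt\pi\,\big(f_i,\nabla f_i/\sqrt{\beta\mu_i}\big)$. Then*
$$\|\Phi\|_{H^s}\le C_i\beta^s,\qquad\|\sigma_i\|_{H^s}\le C_i\beta^{2s},\qquad\|\sigma_i\|_2\le C_i\beta^{d/2}.$$

*Proof.* On a cube of side $1/\beta$, the density $\pi$ varies by a bounded factor. Using $i+1$ disjointly supported bumps in this cube as test functions gives $\mu_i\le C_i\beta$.

Elliptic regularity gives $f_i\in H^3$. Differentiating the eigenvalue equation yields $\mathcal L\nabla f_i=(\nabla^2U-\mu_i)\nabla f_i$. Moreover, for $g\in H^2$,
$$-\beta\sqrt\pi\,\mathcal Lg=\big(-\Delta+\tfrac14\beta^2|\nabla U|^2-\tfrac12\beta\Delta U\big)(\sqrt\pi g).$$
It follows that $\Delta\Phi=P\Phi$ for a matrix function $P$ with $\|P\|_{C^{s-2}}\le C_i\beta^2$. By bootstrapping, $\Phi\in H^s$, and by interpolation
$$\|\Phi\|_{H^s}\le C_i\beta^2\|\Phi\|_{H^{s-2}}\le C_i\beta^2\|\Phi\|_{H^s}^{1-2/s}\|\Phi\|_2^{2/s}.$$
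As $\|\Phi\|_2^2=2$, the first bound follows.

The function $\sigma_i$ is a quadratic form in $\Phi$ and $H^s$ is an algebra, which gives the second bound. For the third, use $\|\sigma_i\|_2\le\|\Phi\|_\infty\|\Phi\|_2$ and $\|\Phi\|_\infty\le C\|\Phi\|_{H^s}^{d/(2s)}\|\Phi\|_2^{1-d/(2s)}$. ∎

**Proof of Proposition 1.** Take $d=1$, $\beta=1$ and $U=0$. Let $z_1,z_2$ be the cosine and sine of period one. Use the dictionary spanned by $1,z_1,z_2$ and the bias $V_t=\cos(t/\eta)z_1$, with $\eta>0$ small.

We claim that for every smooth periodic $k(\theta,x)$, with mean $\bar k$ over both variables, almost surely
$$\limsup_{T\to\infty}\Big|\frac1T\int_0^Tk(t/\eta,X_t)\,dt-\bar k\Big|\le C_k\eta .$$
If $k$ has zero mean in $\theta$ for each $x$, write $k=\partial_\theta k_1$ and apply Itô's formula to $\eta k_1(t/\eta,X_t)$. The martingale term is $o(T)$, and the claim follows. If $k$ depends only on $x$ and has zero mean, write $k=g''$. Itô's formula for $g(X_t)$ replaces $k$ by $\cos(\theta)z_1'g'$, which is of the first kind. Every $k-\bar k$ is a sum of functions of these two kinds.

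For large $T$, the weighted matrices are therefore within $O(\eta)$ of those of the weight $\bar w(x)$, the average over $\theta$ of $\cosh(z_1(x)\cos\theta)$. This is a strictly increasing function of $z_1^2=1-z_2^2$. Hence $\int z_1\bar w=0$ and $\int z_2^2\bar w<\int z_1^2\bar w$. The first nonzero Ritz value for $\bar w$ is thus at most
$$\mu_1\int z_2^2\bar w\Big/\int z_1^2\bar w<\mu_1 .$$
Continuity of the Ritz values gives the result for small $\eta$. ∎

## B Unbiased generator estimation

**Proof of Proposition 2.** Fix a cell $Q$. If round $j$ is completed, then both $M_j$ and $I$ are averages of $\phi\phi^\top$ under probability measures that give mass $K^{-d}$ to each subcell. Thus $\|M_j-I\|\le\varepsilon$. For an unfinished round we still have $M_j\preceq(1+\varepsilon)I$, as we see by filling the missing quotas arbitrarily. Consequently $\|R_j\|\le\varepsilon^j$ whenever $R_j$ is defined. On the whole probability space,
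$$\Gamma_Q=\sum_j\frac{R_jM_jR_j^\top}{\tau_j}\preceq\frac{\omega}{\tau\nu(Q)}I,\qquad\int|a_t|\,dt\le C\sum_j\varepsilon^j\le C . \tag{6}$$

*The drift term.* On $\{S<\infty\}$ the sum telescopes:
$$\int a_t\phi(X_t)^\top dt=\sum_{j<J}R_jM_j=I-R_J,\qquad\|R_J\|\le h^s .$$
By Taylor's theorem, $\nabla U=\Theta_*^\top\phi+O(h^{s-1})$ on $Q$, with $\|\Theta_*\|\le C$. Together with (6), this gives
$$\int a_t\nabla U(X_t)^\top dt=\Theta_*+O(h^{s-1}).$$
By (3) and (4), $\Theta_Q=\Theta_*+O(h^{s-1})+\sqrt{2/\beta}\,\mathsf N_Q$, where
$$\mathsf N_Q=-\int_0^\infty a_t\,dW_t^\top+\Big(\frac\omega{\tau\nu(Q)}I-\Gamma_Q\Big)^{1/2}\Xi'_Q .$$
The matrix $R_j$ is known when round $j$ starts, so $a$ is progressively measurable. By (6), $\mathsf N_Q$ is well defined even if $S=\infty$.

*The noise term.* Write $a^Q$ for the weights of cell $Q$, and fix deterministic $p\times d$ matrices $\Lambda_Q$. Put
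$$\mathsf M_t=-\sum_Q\int_0^t(\Lambda_Q^\top a_r^Q)\cdot dW_r,\qquad \mathsf v=\sum_Q\frac{\omega\|\Lambda_Q\|_F^2}{\tau\nu(Q)} .$$
At most one $a^Q_t$ is nonzero at any time. Hence $\langle\mathsf M\rangle_\infty=\sum_Q\operatorname{tr}(\Lambda_Q^\top\Gamma_Q\Lambda_Q)\le\mathsf v$, and $\exp(\mathrm i\mathsf M_t+\langle\mathsf M\rangle_t/2)$ is a bounded martingale. Integrating first over the $\Xi'_Q$, we obtain
$$\mathbb E\exp\Big(\mathrm i\sum_Q\operatorname{tr}(\Lambda_Q^\top\mathsf N_Q)\Big)=\mathbb E\exp\Big(\mathrm i\mathsf M_\infty-\frac{\mathsf v-\langle\mathsf M\rangle_\infty}2\Big)=e^{-\mathsf v/2}.$$
So the matrices $\Xi_Q=(\tau\nu(Q)/\omega)^{1/2}\mathsf N_Q$ have jointly independent standard Gaussian entries. ∎

**Proof of Theorem 1.** Normalize $U$ to have mean zero. For a mean-zero $\varsigma\in L^2$, let $\psi\in H^1$ solve $\int\nabla\psi\cdot\nabla g\,\nu=\int\varsigma g$ for all $g\in H^1$. In terms of the Fourier coefficients $\varsigma_m$,
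$$\int|\nabla\psi|^2\nu=\|\varsigma\|_\nu^2\le\kappa\sum_{m\ne0}|m|^{-2}|\varsigma_m|^2 . \tag{7}$$

Put $\xi[\varsigma]=\int\xi\cdot\nabla\psi\,\nu$. The normal equations for $\tilde U$ give $\int(\tilde U-U)\varsigma=\int(G-\nabla U)\cdot\nabla\psi\,\nu$. By Proposition 2, on $\{S<\infty\}$,
$$\Big|\int(\tilde U-U)\varsigma-\xi[\varsigma]\Big|\le Ch^{s-1}\|\varsigma\|_\nu . \tag{8}$$
Let $\Pi$ be the orthogonal projection onto functions that are polynomials of degree at most $s-2$ on each cell. Since $\nu$ is constant on cells, $\xi[\varsigma]$ is a centered Gaussian variable with
$$\operatorname{Var}\xi[\varsigma]=\frac{2\omega}{\beta\tau}\int|\Pi\nabla\psi|^2\nu\le\frac{2\omega}{\beta\tau}\|\varsigma\|_\nu^2 . \tag{9}$$

*Part (a).* Write
$$v:=\hat U-U=(k_N*U-U)+k_N*(\tilde U-U).$$
The inverse Fourier transform of $\chi$ is a Schwartz function with integral one and vanishing higher moments. Taylor's theorem therefore bounds the first term by $CN^{-s}$.

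The second term is a trigonometric polynomial of degree at most $N$. By Bernstein's inequality, its sup norm is at most twice its maximum modulus on a fixed grid of $CN^d$ points. Its value at $x$ is $\int(\tilde U-U)\varsigma^x$, where $\varsigma^x=k_N(x-\cdot)-1$. By (7), $\|\varsigma^x\|^2_\nu\le C\kappa N^{d_*}\log\tau$.

Apply (8), (9) and a union bound over the grid. Since $h^{s-1}\le\tau^{-1/2}$ and $N^{d_*}/\tau=N^{-2s}$, we obtain
$$\|v\|_\infty\le C\rho \tag{10}$$
outside an event of probability $\delta/2$. Lemma 1 gives (a), for all indices and dictionaries at once.

*Part (b).* Set $Z_i=-\beta\xi[\sigma_i]$. By (9) its law does not depend on the bias. The variance bounds follow from (9), (7) and Lemma 2. Next,
$$\int v\sigma_i-\xi[\sigma_i]=\int(k_N*U-U)\sigma_i+\Big(\int(\tilde U-U)(k_N*\sigma_i)-\xi[k_N*\sigma_i]\Big)+\xi[k_N*\sigma_i-\sigma_i].$$

- The first term involves only frequencies $|m|>N/2$, so it is at most $CN^{-2s}\|U\|_{H^s}\|\sigma_i\|_{H^s}$.
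- The second is at most $C\sqrt\kappa\,h^{s-1}\|\sigma_i\|_2$, by (7) and (8).
- The third is Gaussian with standard deviation at most $C\sqrt{\kappa/\tau}\,N^{-s}\|\sigma_i\|_{H^s}$. As $\tau^{-1/2}\le N^{-s}$, it is at most $C\rho^2\|\sigma_i\|_{H^s}$ outside an event of probability $\delta/2$.

Finally, Lemma 1 and (10) give $|\log(\hat\lambda_i/\lambda_i)+\beta\int v\sigma_i|\le C\beta^2\rho^2/\gamma_i$. Combining these bounds with Lemma 2 proves (b). ∎

**Proof of Theorem 2(a).** Apply Theorem 1(a) with $\tau=2^k$ and $\delta=2^{-k}$. By the Borel–Cantelli lemma, its bounds almost surely hold for all but finitely many completed budgets. On $\mathcal R$ every round ends in finite time, so the reported budget tends to infinity and $\rho\to0$. ∎

## C Occupation under a bounded force

Write $\mathcal O_{t_0}^t(E)$ for the time spent in a set $E$ during $[t_0,t]$. Let $\mathbb B(x,R)$ be a ball in $\mathcal X$, and let $v_d$ be the volume of the Euclidean unit ball. The next lemma transfers occupation from a ball to a tiny cube at its center.

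**Lemma 3.** *Suppose that $|u_t-\nabla U(X_t)|\le F$. Let $q$ be a cube with center $x_q$ and side $\ell\le1/2$. Let $\sqrt d\,\ell<R\le2\sqrt d$ and $\eta\in(0,1]$, and let $t_0$ be a stopping time. With probability at least $1-\delta$, for all $t\ge t_0$,*
$$(1+\eta)^2\,\frac{\mathcal O_{t_0}^t(q)}{\ell^d}\ge e^{-\beta FR}\,\frac{\mathcal O_{t_0}^t\big(\mathbb B(x_q,R-\sqrt d\,\ell)\big)}{v_dR^d}-C_\eta\beta\ell^{-d_*}\log\frac1\ell\,\log\frac2\delta .$$

*Proof.* Take $r_0=c_\eta\ell$ with $c_\eta$ small. Then there is a smooth probability density $\vartheta\le(1+\eta)\ell^{-d}$ whose support lies at distance more than $r_0$ from the complement of $q$. Define $\zeta(0)=0$ and
$$\zeta'(r)=\frac{r^{1-d}e^{-\beta Fr}}{d\,v_d}\Big(\min(r/r_0,1)^d-\min(r/R,1)^d\Big)\ge0 .$$
Direct differentiation gives
$$\zeta''+\frac{d-1}r\zeta'+\beta F\zeta'=e^{-\beta Fr}\Big(\frac{\mathbf 1_{r<r_0}}{v_dr_0^d}-\frac{\mathbf 1_{r<R}}{v_dR^d}\Big). \tag{11}$$

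Let $\psi_0(x)=\zeta(|x|)$ on $[-\frac12,\frac12]^d$, extended periodically. It is continuous and is $C^{1,1}$ inside this cube. Its outward normal derivative on the faces is nonnegative, so the singular part of $\Delta\psi_0$ is nonpositive. Thus $\Delta\psi_0+\beta F|\nabla\psi_0|$ is bounded above, as a distribution, by the right side of (11).

Put $\psi=\vartheta*\psi_0$. Since $|\nabla\psi|\le\vartheta*|\nabla\psi_0|$, this smooth function satisfies
$$\Delta\psi+\beta F|\nabla\psi|\le g_+-g_-,\qquad g_+=\frac{1+\eta}{\ell^d}\mathbf 1_q,\quad g_-=\frac{e^{-\beta FR}}{v_dR^d}\mathbf 1_{\mathbb B(x_q,R-\sqrt d\ell)} .$$
Integrating $\zeta'$ shows that $0\le\psi\le H:=C_\eta\ell^{-d_*}\log(1/\ell)$.

Let $\Psi=1+\eta\psi/H\in[1,1+\eta]$ and $\theta=\eta/(\beta H)$. By Itô's formula, the drift of $\Psi(X_t)$ is at most
$$\theta(g_+-g_-)\le\theta\Big(g_+-\frac{g_-}{1+\eta}\Big)\Psi .$$
Therefore
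$$\Psi(X_t)\exp\Big(\theta\int_{t_0}^t\Big(\frac{g_-}{1+\eta}-g_+\Big)(X_r)\,dr\Big),\qquad t\ge t_0,$$
is a nonnegative supermartingale that starts at a value at most $2$. With probability at least $1-\delta$ it never exceeds $2/\delta$. Taking logarithms proves the lemma. ∎

**Proof of Theorem 3.** *(a)* Use Lemma 3 with $\ell=h/K$, $\eta=1$ and $R=2\sqrt d$, so that the ball is all of $\mathcal X$. Apply it to every subcell $q$, at the start of every round of its cell, and take a union bound over these $J\ell^{-d}$ pairs.

The quota of $q$ in round $j$ is $\varepsilon^j\tau\nu(x_q)\ell^d$. Hence, with probability at least $1-\delta$, round $j$ of every cell lasts at most
$$Ce^{2\sqrt d\beta F}\Big(\varepsilon^j\kappa\tau+\beta h^{-d_*}\log^2\frac1{h\delta}\Big). \tag{12}$$
Summing over $j<J\le C\log(1/h)$ proves (a).

*(b)* Take $\delta=1/\tau$ and fix $j_0$. By (5) and (12), with probability tending to one, $S\le C'\tau$, and the rounds $j\ge j_0$ of each cell last at most $C'\varepsilon^{j_0}\tau+o(\tau)$ in total. Here $C'$ does not depend on $j_0$ or $\tau$.

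Fix $\eta,R\in(0,1/4)$ and a continuous function $k$ lying between the indicators of $\mathbb B(0,(1-2\eta)R)$ and $\mathbb B(0,(1-\eta)R)$. The functions
$$(x,a)\mapsto\tau^{-1}\int_0^{a\tau}k(X_t-x)\,dt$$
are equicontinuous on $\mathcal X\times[0,C']$. They converge pointwise in probability to $a\int k(\cdot-x)\nu_\infty$, and hence uniformly in probability.

Apply Lemma 3 with these $\eta$ and $R$ to all subcells and rounds. Consider a round $j<j_0$ of length $L$, and let $q$ be the last subcell filled. Its occupation during the round equals its quota. Thus, uniformly over cells,
$$(1+\eta)^2\varepsilon^j\tau A\,\nu_\infty(x_q)\ge e^{-\beta FR}(1-2\eta)^dL\inf_{\mathbb B(x_q,R)}\nu_\infty-o_{\mathbb P}(\tau).$$
Since $\nu_\infty$ is continuous and positive, for any $A'>A$ we can choose $\eta$ and $R$ so that $L\le A'\varepsilon^j\tau+o_{\mathbb P}(\tau)$. Sum over $j<j_0$, and then let $j_0\to\infty$ and $A'\downarrow A$. ∎

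**Proof of Corollary 1.** The total force is bounded by $F+\sqrt dB$. By Theorem 3(a) and (5), some dyadic budget of size at least $cT$ is completed by time $T$ with probability tending to one. No budget above $T$ can be completed, because $S\ge\tau$. The reported budget is therefore one of boundedly many values, all of order $T$. Apply Theorem 1 with $\delta=1/\tau$ to each of them, and use (5). All constants are uniform as stated. ∎

## D Lower bounds

For any protocol and smooth $g$, Girsanov's theorem gives the likelihood ratio on $[0,T]$:
$$\mathsf L_T=\frac{d\mathbb P_{U+g}}{d\mathbb P_U}=\exp\Big(-\sqrt{\frac\beta2}\int_0^T\nabla g(X_t)\cdot dW_t-\frac\beta4\int_0^T|\nabla g(X_t)|^2dt\Big). \tag{13}$$
In particular, the Kullback–Leibler divergence between the two laws is at most $\beta T\|\nabla g\|_\infty^2/4$.

**Proof of Theorem 2(b).** The topology has a countable base. Hence there is a nonempty open set $O$ in which, with positive $\mathbb P_U$-probability, the path spends finite total time.

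Let $g_0\ge0$ be smooth, supported in a small annulus inside $O$, and equal to one on a thinner concentric annulus. Take a test function that passes from one to zero across the thinner annulus. For the potential $U+Mg_0$, its energy is $O(e^{-\beta M})$, while its variance stays bounded below. Thus $\mu_1(U+Mg_0)\to0$ as $M\to\infty$, and we can fix $g=Mg_0$ with $\lambda_1(U+g)\ne\lambda_1(U)$.

Under $\mathbb P_U$, the martingale (13) converges to a limit $\mathsf L_\infty$. This limit is positive when the time spent in $O$ is finite, because the stochastic integral then has finite quadratic variation.

Suppose that an estimator is consistent under $U$. Let $\mathcal A_T$ be the event that it is closer to $\lambda_1(U)$ than to $\lambda_1(U+g)$. By Fatou's lemma,
$$\liminf_T\mathbb P_{U+g}(\mathcal A_T)=\liminf_T\mathbb E_U[\mathsf L_T\mathbf 1_{\mathcal A_T}]\ge\mathbb E_U\mathsf L_\infty>0 .$$
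So the estimator is not consistent under $U+g$. ∎

**Proof of Theorem 4.** In this proof, constants may depend on $U,\beta,i,r$, but not on the protocol.

*Eigenvalues in (a).* Testing the eigenvalue equation against $f_i^3$ gives $\int f_i^2\sigma_i=-\frac23\int f_i^4\pi<0$. Hence there is a smooth $g$ with $\int g\sigma_i\ne0$. By Lemma 1,
$$\sqrt T\log\frac{\mu_i(U+\theta g/\sqrt T)}{\mu_i(U)}\longrightarrow-\theta\beta\int g\sigma_i . \tag{14}$$
For a small fixed $\theta>0$, the laws under $U$ and $U+\theta g/\sqrt T$ have divergence at most $1/2$. By Pinsker's inequality, every test between them errs with probability at least $1/4$ under one of the two. Together with (14), this proves the claim.

*Eigenfunctions in (a).* Choose $x_0$ with $z=\nabla f_i(x_0)\neq0$, and a nonzero $\varphi\in C_c^\infty((0,1)^d)$. Put $c_1=\|z\cdot\nabla\varphi\|_2/\|\nabla\varphi\|_2>0$. Choose a cube $Q_0$ around $x_0$ on which $|\nabla f_i-z|\le c_1/4$.

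Let $\ell=T^{-1/(2s+d-2)}$, and place $n\ge c\ell^{-d}$ disjoint cubes $y_k+(0,\ell)^d$ in $Q_0$. For $\theta\in\{0,1\}^n$, define
$$U_\theta=U+\alpha\ell^s\sum_k\theta_k\varphi\big((\cdot-y_k)/\ell\big).$$
For small $\alpha>0$, we have $|U_\theta-U|_s\le r$. Let $\mathcal L_\theta$ be the generator for $U_\theta$, and let $(\mu_\theta,f_\theta)$ be its $i$-th normalized eigenpair.

By Lemma 1, $\mu_\theta$ is simple for large $T$, and with suitable signs $f_\theta\to f_i$ in $H^1$, uniformly in $\theta$. By Lemma 2, the $\nabla f_\theta$ are bounded in $H^s$, which embeds compactly in $C^0$. Hence $|\nabla f_\theta-z|\le c_1/2$ on $Q_0$ for large $T$.

The Varshamov–Gilbert lemma [18] provides at least $2^{n/8}$ vectors $\theta$ at pairwise Hamming distance at least $n/8$. For two of them, put $g=U_\theta-U_{\theta'}$ and $w=z\cdot\nabla g$. By scaling,
$$\|w\|_2=c_1\|\nabla g\|_2\ge c\alpha\ell^{s-1},\qquad\|w\|_{H^1}\le C\ell^{-1}\|w\|_2 .$$
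Lemma 1 gives $|\mu_\theta-\mu_{\theta'}|\le C\alpha\ell^s$. For any $t\in\mathbb R$, the function $e=tf_\theta-f_{\theta'}$ satisfies
$$(\mathcal L_\theta+\mu_\theta)e=\nabla g\cdot\nabla f_{\theta'}-(\mu_\theta-\mu_{\theta'})f_{\theta'} .$$
Integrating against $w$, we get, for large $T$,
$$C\ell^{-1}\|e\|_{H^1}\|w\|_2\ge\tfrac12\|w\|_2^2-C\alpha\ell^s\|w\|_2\ge\tfrac14\|w\|^2_2 .$$
So the sine of the $H^1$ angle between $f_\theta$ and $f_{\theta'}$ is at least $c\alpha\ell^s$. This sine is a metric on lines, and $\operatorname{err}_i$ dominates a constant multiple of it. An estimator with error below $c'\alpha\ell^s$ therefore identifies $\theta$.

All pairwise divergences are at most $C\alpha^2T\ell^{2s-2}=C\alpha^2\ell^{-d}$, which is at most $n/100$ for small $\alpha$. By Fano's inequality, every rule for identifying $\theta$ has maximal error probability at least
$$1-\frac{n/100+\log2}{(n/8)\log2}.$$
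This exceeds $1/4$ for large $T$.

*Part (b).* We use the local asymptotic minimax theorem [19, Theorem 3.11.5] in the following form. Suppose that the log-likelihood ratios are $\theta\Delta_T-\theta^2\mathcal I/2+o_{\mathbb P}(1)$ with $\Delta_T\Rightarrow\mathcal N(0,\mathcal I)$, and that the target shifts by $(\theta\dot\psi+o(1))/\sqrt T$. Then the asymptotic maximal probability of an error above $t/\sqrt T$ is at least $\mathbb P(|\mathcal N(0,\dot\psi^2/\mathcal I)|>t)$.

Apply this to $U+\theta g/\sqrt T$, with $g$ smooth and nonconstant. By (13), the convergence of the occupation and the martingale central limit theorem, the likelihood condition holds with $\mathcal I=\frac\beta2\int|\nabla g|^2\nu_\infty$. By (14), $\dot\psi=-\beta\int g\sigma_i$. The supremum of $\dot\psi^2/\mathcal I$ over $g$ equals $2\beta\|\sigma_i\|_{\nu_\infty}^2$, which proves (b). ∎
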